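# AN ALMOST-LINEAR TIME APPROXIMATION SCHEME FOR FAIRLETS AND FAIR k-MEDIAN IN THE PLANE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fair $k$-median asks for a clustering of red and blue points in which every cluster has balance at least $r/b$. Fast algorithms for it usually go through fairlet decompositions. For planar inputs of polynomial aspect ratio, a recent framework accelerates an $\alpha$-approximate decomposition algorithm to time $\tilde O(n^{1+O(\epsilon)})$, at the price of ratio $(\alpha(r+b))^{O(1/\epsilon)}$. In the same setting we obtain ratio $1+\epsilon$ in time $n^{1+o(1)}$, for all $r$ and $b$, without assuming a base algorithm. The same bounds hold for fair $k$-median itself, with $k$ part of the input and no constraint violated. Under insertions and deletions, we maintain the solution implicitly in $n^{o(1)}$ worst-case time per update.

## 1 INTRODUCTION

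When decisions are made cluster by cluster, a protected group that is missing from a cluster is also excluded from its outcome. Chierichetti et al. (2017) therefore proposed to constrain the composition of every cluster. The input is a set $P$ of $n$ red and blue points and integers $1\le r\le b$. A cluster is *fair* if its minority color has at least $r/b$ times as many points as its majority color. The *$(r,b)$-fair $k$-median* problem asks for at most $k$ fair clusters, with centers in $P$, that minimize the total distance from points to their centers. An *$(r,b)$-fairlet decomposition* has the same objective, but allows any number of fair clusters of size at most $r+b$, with centers anywhere.

Chierichetti et al. (2017) gave an $O(t)$-approximation for balance $1/t$, using a flow network of quadratic size. Backurs et al. (2019) achieved near-linear time with ratio $\mathrm{poly}(r+b)\log n$ in fixed dimension. Our starting point is Theorem 1.1 of Anonymous (2027). Given a suitable $\alpha$-approximation for weighted instances, it computes a planar fairlet decomposition in time $\tilde O(n^{1+O(\epsilon)})$ with expected ratio $(\alpha(r+b))^{O(1/\epsilon)}$. This ratio deteriorates both as the fairlets grow and as the running time approaches linear. We ask whether either loss is necessary.

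**Our Contributions.** We show that neither is. Like Anonymous (2027), we assume that the aspect ratio of $P$ is $\mathrm{poly}(n)$. Throughout, $1/\log n\le\epsilon\le1$ and
$$\eta=\eta(n)=\frac{(\log\log\log n)^{3/2}}{\sqrt{\log\log n}}=o(1).$$

**Theorem 1.1** (Fairlet decomposition)**.** *There is a randomized algorithm that, given $r,b$ and a fair set $P$ of $n$ points in $\mathbb R^2$, computes an $(r,b)$-fairlet decomposition with expected approximation ratio $1+\epsilon$ in time $n^{1+O(\eta/\epsilon)}$. The hidden constant does not depend on $r$ or $b$.*

The time is $n^{1+o(1)}$ for every fixed $\epsilon$. It remains so for $\epsilon=(\log\log n)^{-1/4}$, where the ratio is $1+o(1)$. The usual reduction from fair $k$-median to fairlets would lose a constant factor, but our algorithm handles $k$ directly.

**Theorem 1.2** (Fair $k$-median)**.** *The same ratio and running time hold for $(r,b)$-fair $k$-median in $\mathbb R^2$, with $r$, $b$ and $k$ part of the input. The output is always exactly fair and has at most $k$ centers.*

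The algorithm also supports updates.

**Theorem 1.3** (Dynamic implementation)**.** *Let $P$ be an initially empty multiset of at most $n$ points of a planar integer grid of side $\mathrm{poly}(n)$, updated by an oblivious adversary. Let $\mathrm{opt}$ be its optimal fair $k$-median cost. With initialization and worst-case update time $n^{O(\eta/\epsilon)}$, one can maintain a number $\lambda\ge\mathrm{opt}$ with $\mathbb E[\lambda]\le(1+\epsilon)\mathrm{opt}$, or report that $P$ is not fair. On request, the centers and the red and blue cluster sizes of a fair clustering of cost at most $\lambda$ are listed in time $O(k\log^2n)$.*

In $\mathbb R^d$, Theorem 3.1 of Anonymous (2027) gives ratio $(\alpha d(r+b))^{O(1/\epsilon)}$ in time $\tilde O(n^{1+d\epsilon})$. A separate, short argument improves this as well.

**Theorem 1.4** (Higher dimensions)**.** *For every fixed $d$, an $80b^2$-approximate $(r,b)$-fairlet decomposition in $\mathbb R^d$ can be computed deterministically in time $n^{1+o(1)}$.*

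**Limitations.** These results are asymptotic: $\eta$ decays very slowly, and we make no claim of practical efficiency. The ratio $1+\epsilon$ is proved only in the plane. Theorem 1.3 keeps its solution implicitly, so it does not subsume the dynamic theorem of Anonymous (2027), which maintains a decomposition explicitly.

### 1.1 TECHNICAL OVERVIEW

**Compressing the Boundary.** We run a dynamic program on a randomly shifted quad-tree of depth $L=\Theta(\log n)$. The state of a cell describes where points cross its boundary on the way to their centers. With $N$ bits, a distribution on a side can be described up to relative transport error $\Theta(1/N)$ in the worst case. The errors add up over the levels, which suggests $N=L/\epsilon$ and hence $n^{O(1/\epsilon)}$ states.

The key observation is that the crossings of a fixed line cannot be worst-case at most scales. Where they are concentrated, we can afford a finer resolution. Where they stay unconcentrated over many scales, most dyadic intervals split their mass almost evenly, so a piecewise uniform description is accurate. A martingale argument turns this into a bound of $o(L)$ bits per side for fixed $\epsilon$, and thus $n^{o(1)}$ states.

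**Keeping the Constraints Exact.** A table this small cannot be indexed by exact color counts or by the exact number of centers. For the color counts, we store a coarse region together with one exact threshold on the fairness slack. Any change of counts that does not reduce the slack can be realized with only a constant factor more reassignments, whatever $r$ and $b$ are. For the centers, we round the excess over the fewest centers attainable at the same cost. We pay for this by merging whole clusters, which preserves fairness.

### 1.2 RELATED WORK

For exactly fair $k$-median, Wu et al. (2022) gave a quasi-polynomial time approximation scheme in doubling metrics. Like them, we first find the centers and their loads, and only then the assignment. Bandyapadhyay et al. (2024) obtain ratio $1+\epsilon$ in time exponential in $k$. Vakilian (2026) obtains ratio $O(\log k)$ in general metrics for any number of colors, by repairing loads on a tree. The case $r=b=1$ of Theorem 1.1 is Euclidean bipartite matching, which has near-linear time approximation schemes (Agarwal et al., 2022).

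Our dissection is that of Arora (1998) and Arora et al. (1998). The closest work in technique is the $n^{\mathrm{poly}(1/\epsilon)}$-time scheme of Cohen-Addad (2020) for uniform capacitated $k$-median in the plane. Indexing tables by rounded cost, and the averaging argument for closing centers in Lemma 3.4, are known from unconstrained clustering (see Cohen-Addad et al., 2021). The proof of Lemma 3.2 is in the spirit of local entropy averages (Hochman & Shmerkin, 2012) and uses the square-root potential of Kakutani (1948).

## 2 PRELIMINARIES

We assume that $n$ exceeds a large constant, that $k\le n$, and that $r$ and $b$ have $O(\log n)$ bits. A vector $z=(x,y)$ counts $x$ red and $y$ blue points, and $|z|$ is its $\ell_1$ norm.

**Definition 2.1** (Slack and sectors)**.** *The* slack *of $z=(x,y)$ is $\sigma(z)=b\min\{x,y\}-r\max\{x,y\}$. The set of* fair vectors *is $K=\{z\in\mathbb Z_{\ge0}^2:\sigma(z)\ge0\}$. It is partitioned into three* sectors*: $\{0\}$, the nonzero fair vectors with $x\ge y$, and the fair vectors with $y>x$.*

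The set $K$ is closed under addition. Each sector is the set of integer points of a polyhedron on which $\sigma$ is linear. The next fact is due to Chierichetti et al. (2017); Appendix B includes a proof.

**Lemma 2.2** (Splitting)**.** *A fair set can be split in linear time into fair sets of size at most $r+b$.*

Splitting a cluster while keeping its center preserves the cost. Fairlet decomposition is therefore equivalent to fair clustering with $k=n$ and unrestricted centers. We write $\mathrm{opt}$ for the optimum of whichever problem is being solved.

**Definition 2.3** (Transport norm)**.** *For a finitely supported signed measure $\mu$ and a point $o$, let $\bar\mu$ be the total signed mass of $\mu$, and let*
$$\|\mu\|_o=\max\Big\{\int\phi\,d\mu:\ \phi\text{ is 1-Lipschitz and }\phi(o)=0\Big\}.$$
*For a two-colored measure, $\bar\mu\in\mathbb R^2$, and $\|\mu\|_o$ is summed over the two colors.*

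This is a seminorm that ignores atoms at $o$, and
$$\|\mu\|_{o'}\le\|\mu\|_o+\mathrm{dist}(o,o')\,|\bar\mu|. \tag{1}$$
By linear programming duality, $\|\mu\|_o$ is the optimal cost of transporting the positive part of $\mu$ to its negative part, after mass $-\bar\mu$ is added at $o$. We omit $o$ when $\bar\mu=0$. We write $W_1$ for the transport distance between probability measures on a line.

**Definition 2.4** (Placement)**.** *A* placement *$\zeta$ assigns vectors of $K$ to finitely many permitted center locations. Its* sites *are the locations with nonzero vectors.*

Let $a$ be the two-colored counting measure of $P$. If $\bar\zeta=\bar a$, then by integrality of transportation, $\|a-\zeta\|$ is the least cost of a clustering with the centers and color counts of $\zeta$. We find such a clustering approximately by applying the following result to each color.

**Lemma 2.5** (Agarwal et al., 2022)**.** *For fixed $d$, a $(1+\epsilon)$-approximate minimum-cost perfect matching between two $n$-point sets in $\mathbb R^d$ can be computed deterministically in time $n(\epsilon^{-1}\log n)^{O(d)}$.*

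For multisets, first match coincident pairs, which is optimal by the triangle inequality, and then slightly perturb the remaining copies. We also use that integer linear programs with a constant number of variables are solvable in time polynomial in their bit length (Lenstra, 1983).

## 3 STATIC APPROXIMATION SCHEME

We first state the result for grid inputs. The permitted centers are either the points of $P$ or all integer points.

**Theorem 3.1.** *Let $P\subseteq\{0,\dots,\Delta-1\}^2$ be a fair multiset of at most $n$ points, where $\Delta=2^{L-1}$ and $L=\Theta(\log n)$. In time $n^{1+O(\eta/\epsilon)}$ one can compute a number $\lambda$ and a placement $\zeta$ with at most $k$ sites such that*
$$\bar\zeta=\bar a,\qquad \|a-\zeta\|\le\lambda,\qquad \mathbb E[\lambda]\le(1+O(\epsilon))\,\mathrm{opt}.$$

*Proof of Theorems 1.1 and 1.2.* The optimum is zero exactly when $P$ has at most $k$ distinct locations and each is fair. We test this by sorting. Otherwise some optimal cluster contains two distinct locations. Scale the input so that the least nonzero distance is $4n/\epsilon$; then $\mathrm{opt}\ge4n/\epsilon$. Rounding points and centers to the integer grid changes the cost of any solution by at most $2n\le\epsilon\,\mathrm{opt}$, and the grid has side $\mathrm{poly}(n)$. Apply Theorem 3.1 and Lemma 2.5, followed by Lemma 2.2 in the case of fairlets. Finally, rescale $\epsilon$ by a constant. □

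The algorithm rests on three lemmas, proved in Appendices A and B. For a positive measure $\mu$ and an interval $J$, let $\mu^J$ be the restriction of $\mu$ to $J$, normalized to mass one and rescaled to $[0,1)$. Terms with $\mu(J)=0$ are omitted from all sums.

**Lemma 3.2** (Compression)**.** *Let $2\le w\le L$ be integers and $N=2^w$. In time $2^{O(N\log w)}$ one can list a set $\mathcal D$ of probability measures on $[0,1)$ with the following properties. Their atoms lie at multiples of $1/(Nw)$ and have masses that are multiples of $1/(Nw^2)$. Writing $\mathrm{err}(\cdot)=\min_{D\in\mathcal D}W_1(\cdot,D)$, every finite positive measure $\mu$ on $[0,1)$ satisfies*
$$\sum_{j=1}^{L}\ \sum_{J\text{ dyadic},\ |J|=2^{-j}}\mu(J)\,\mathrm{err}(\mu^J)\ \le\ O\Big(\frac LN\sqrt{\frac{\log w}{w}}\Big)\,\bar\mu .$$

**Lemma 3.3** (Repair)**.** *Let $z_1,\dots,z_m\in K$ have sum $z$. Let $z'$ lie in the sector of $z$ and satisfy $\sigma(z')\ge\sigma(z)$. With $O(m)$ arithmetic operations one can find $z_1',\dots,z_m'\in K$ with sum $z'$ and $\sum_i|z_i-z_i'|\le7|z-z'|$.*

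**Lemma 3.4** (Merging)**.** *Let $\zeta$ be a placement with $m$ sites, let $A$ be a nonempty set of at most $\kappa_0$ points, and let $Q=\sum_s|\zeta(s)|\,\mathrm{dist}(s,A)$. Given only $\zeta$ and an integer $1\le t\le(m-\kappa_0)/3$, one can find in time $O(m\log m)$ a placement $\zeta'$ on $m-t$ of these sites with $\bar\zeta'=\bar\zeta$ and $\|\zeta-\zeta'\|\le6tQ/(m-\kappa_0)$.*

**Parameters.** Let $N=2^w$ be the least power of two that is at least $(L/\epsilon)\sqrt{\log\log L/\log L}$. Then $w=\Theta(\log L)$, so
$$\frac LN\sqrt{\frac{\log w}{w}}=O(\epsilon),\qquad 2^{O(N\log w)}=n^{O(\eta/\epsilon)}. \tag{2}$$
Let $\delta=\Theta(\epsilon/L)$ be a power of two with $\delta\le1/4$. Call a number *short* if it has at most $1+\log_2(1/\delta)$ significant binary digits. Truncating an integer $m$ toward zero gives a short integer $\mathrm{tr}(m)$ with $|m-\mathrm{tr}(m)|\le\delta|\mathrm{tr}(m)|$. To *round up* $x\ge0$ means to compute, by a fixed rule, a short number in $[x,(1+3\delta)x]$. For this, an upper estimate of $x$ within a factor $1+\delta$ suffices.

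**Static Algorithm Description.** Choose $\xi$ uniformly from $\{0,\dots,\Delta-1\}^2$. The root cell is $[-\frac12,2^L-\frac12]^2-\xi$. Cells are split into four until they are unit squares, which are centered at integer points. A cell $C$ has side $\ell_C$ and center $o_C$, and $a_C$ is the restriction of $a$ to $C$.

A *sketch* on a side of a cell is a measure $mD$, where $m\in[0,n]$ is a short integer and $D\in\mathcal D$ is rescaled to that side. A *profile* of $C$ is a triple $\pi=(\nu,g,S)$:

- The two-colored measure $\nu$ consists, for each side and each color, of one sketch (the exits) minus another (the entries).
- The vector $g\in[-n,n]^2$ has short integer coordinates. It estimates the net outflow.
- $S$ is a sector.

The totals compatible with $\pi$ form the set
$$Z_C(\pi)=\{z\in S:\ |\bar a_C-z-g|\le\delta|g|\}.$$

Each cell stores a table of *records* $(\pi,\lambda,\theta,\kappa)$, with budget $\lambda$, threshold $\theta$ and count $\kappa$. The *targets* of a record are the vectors $z\in Z_C(\pi)$ with $\sigma(z)\ge\theta$. The record is *valid* if for every target $z$ there is a placement $\zeta$ in $C$ with at most $\kappa$ sites such that
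$$\bar\zeta=z\qquad\text{and}\qquad\|a_C-\zeta-\nu\|_{o_C}\le\lambda. \tag{3}$$

The tables are filled bottom-up.

1. **Leaves.** For each profile $\pi$, round up $\|\nu\|_{o_C}$ to obtain $\lambda$. If $S=\{0\}$, store $(\pi,\lambda,0,0)$. Otherwise, if $o_C$ is a permitted center, store $(\pi,\lambda,0,1)$.

2. **Combining.** Let $C$ have children $C_1,\dots,C_4$. Consider every profile $\pi=(\nu,g,S)$ of $C$ and every choice of one record $(\pi_j,\lambda_j,\theta_j,\kappa_j)$ per child, where $\pi_j=(\nu_j,g_j,S_j)$. Solve the integer program
$$\theta=\min\Big\{\sigma\Big(\sum_jz_j\Big):\ z_j\text{ is a target of the }j\text{-th record},\ \sum_jz_j\in Z_C(\pi)\Big\}. \tag{4}$$
If it is feasible, form the *candidate* $(\pi,\lambda,\theta,\sum_j\kappa_j)$. Its budget $\lambda$ is $\sum_j\lambda_j+\Gamma$ rounded up, where
$$\Gamma=\Big\|\sum_j\nu_j-\nu\Big\|_{o_C}+\ell_C\sum_j\big(|g_j-\bar\nu_j|+\delta|g_j|\big)+14\delta\ell_C|g|. \tag{5}$$
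The candidate remembers the four records and the optimal $z_j$.

3. **Pruning.** For each pair $(\pi,\lambda)$, let $\kappa_0$ be the least count among its candidates. Replace each candidate $(\pi,\lambda,\theta,\kappa)$ by
$$(\pi,\ (1+18\delta)\lambda,\ \theta,\ \kappa'),\qquad\text{where }\kappa'=\kappa_0+\mathrm{tr}(\kappa-\kappa_0).$$
Among the resulting records with equal profile, budget and count, store one with the least threshold.

4. **Output.** At the root, consider the records with $\nu=0$, $g=0$ and count at most $k$. Their only target is $\bar a$. Take one of least budget, and return that budget and a placement satisfying (3).

The analysis, including the construction of this placement, is in Appendix C.

## 4 DYNAMIC IMPLEMENTATION

*Proof of Theorem 1.3.* Choose $\xi$ once, and store all profiles in coordinates relative to their cell. A table then depends only on $\ell_C$, on $\bar a_C$ and on the tables of the children. In particular, all empty cells of one level share a table. We compute these $L+1$ tables at initialization and store only nonempty cells explicitly.

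An update changes $\bar a_C$ only for the $L+1$ cells containing the point. We recompute their tables bottom-up and select the root record of Step 4, or report infeasibility if $\bar a\notin K$. By Lemma C.1 this takes time $n^{O(\eta/\epsilon)}$. The tables are exactly those of a static run on the current input, which is independent of $\xi$. Hence Theorem 3.1 gives the guarantee on $\lambda$, after rescaling $\epsilon$. Lemma C.2 gives the time to list the placement. □

## A COMPRESSING BOUNDARY CROSSINGS

This appendix proves Lemma 3.2.

**Constructing $\mathcal D$.** Divide $[0,1)$ into $N$ equal *coarse* intervals, and divide each of these into $w$ equal *fine* intervals. A member of $\mathcal D$ is specified as follows.

1. Split at most $N/w$ coarse intervals into their fine intervals. This leaves at most $2N$ pieces.
2. Give the pieces masses that are multiples of $1/(Nw)$ and sum to one.
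3. Spread the mass of each piece equally over the left endpoints of its fine intervals.

There are at most $2^N\binom{Nw+2N}{2N}=2^{O(N\log w)}$ choices.

**Error at One Scale.** Normalize $\bar\mu=1$. Let $U$ be the uniform distribution on $[0,1)$, and put $\gamma(I)=W_1(\mu^I,U)$.

To approximate $\mu^J$, split the coarse intervals whose mass exceeds $w/N$, and then make three changes. First, make the measure uniform on each piece. This costs at most $1/(Nw)$ in total on the fine pieces. On an unsplit piece corresponding to $I\subseteq J$, it costs $\gamma(I)/N$ per unit of mass. Second, round the cumulative masses at the piece boundaries down to multiples of $1/(Nw)$. The distribution function changes by at most $1/(Nw)$ everywhere, so this costs at most $1/(Nw)$. Third, move the mass of each fine interval to its left endpoint, at cost at most $1/(Nw)$. The result lies in $\mathcal D$.

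Draw a point from $\mu$, and let $I_j$ be the dyadic interval of length $2^{-j}$ containing it. Put $\rho_j=2^j\mu(I_j)$. The interval $I_{j+w}$ is left unsplit within $I_j$ exactly on the event $A_j=\{\rho_{j+w}\le w\rho_j\}$. Therefore
$$\sum_{|J|=2^{-j}}\mu(J)\,\mathrm{err}(\mu^J)\le\frac3{Nw}+\frac1N\,\mathbb E\big[\mathbf 1_{A_j}\gamma(I_{j+w})\big]. \tag{6}$$

Define $\beta_j\in[0,1]$ so that the two halves of $I_j$ carry fractions $(1\pm\beta_j)/2$ of its mass. We can make $\mu^{I_j}$ uniform by making each half uniform and then translating mass $\beta_j/2$ by distance $1/2$. Hence
$$\gamma(I_j)\le\tfrac14\beta_j+\tfrac12\,\mathbb E[\gamma(I_{j+1})\mid I_j].$$
Iterate this inequality. Since $\gamma\le1$ and $A_j$ is determined by $I_{j+w}$, we get
$$\mathbb E\big[\mathbf 1_{A_j}\gamma(I_{j+w})\big]\le\frac14\sum_{i\ge0}2^{-i}\,\mathbb E\big[\mathbf 1_{A_j}\beta_{j+w+i}\big]. \tag{7}$$

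**Uneven Splits Force Concentration.** Given $I_j$, the ratio $\rho_{j+1}/\rho_j$ equals $1\pm\beta_j$ with probability $(1\pm\beta_j)/2$. Thus
$$\mathbb E\Big[\sqrt{\rho_j/\rho_{j+1}}\ \Big|\ I_j\Big]=\frac{\sqrt{1+\beta_j}+\sqrt{1-\beta_j}}2\le e^{-\beta_j^2/8},$$
because the square of the middle expression is $\big(1+\sqrt{1-\beta_j^2}\big)/2\le1-\beta_j^2/4$.

Put $V_j=\sum_{t=j}^{j+w-1}\beta_t^2$. Successive conditioning gives
$$\mathbb E\Big[\sqrt{\rho_j/\rho_{j+w}}\;e^{V_j/8}\Big]\le1.$$
Let $T=12\ln w$. If $A_j$ holds and $V_j>T$, the random variable above is at least $w$. By Markov's inequality,
$$\Pr[A_j\text{ and }V_j>T]\le1/w. \tag{8}$$

**Summing over the Scales.** Fix the random point and $i\ge0$. Divide $\{1,\dots,L\}$ into $\lceil L/w\rceil$ blocks of at most $w$ consecutive indices. In a block that has an index $j$ with $V_j\le T$, let $j^*$ be the last such index. Every such $j$ in the block satisfies $j^*\le j+w+i\le j^*+w+i$. By Cauchy–Schwarz,
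$$\sum_{j\text{ in the block},\ V_j\le T}\beta_{j+w+i}\ \le\ \sum_{t=j^*}^{j^*+w-1}\beta_t+(i+1)\ \le\ \sqrt{wT}+i+1 .$$
Together with (8), this yields
$$\sum_{j=1}^L\mathbb E\big[\mathbf 1_{A_j}\beta_{j+w+i}\big]\le\frac Lw+\Big\lceil\frac Lw\Big\rceil\big(\sqrt{wT}+i+1\big).$$
As $w\le L$, the sum of (7) over $j$ is $O(L\sqrt{(\log w)/w})$. Summing (6) over $j$ now proves the lemma. □

## B MODIFYING FAIR PLACEMENTS

If $r=b$, all fair vectors are multiples of $(1,1)$, and Lemmas 2.2 and 3.3 follow by splitting off, adding or removing pairs. In their proofs we therefore assume $r<b$. Put
$$q(x,y)=x-y,\qquad u(x,y)=by-rx=(b-r)y-r\,q(x,y).$$
Every fair vector has $u\ge0$. Conversely,
$$\text{every integer vector with }q\ge0\text{ and }u\ge0\text{ is fair}. \tag{9}$$
The *core* of a fair vector $(x,y)$ with $q\ge0$ is $(y^*+q,\,y^*)$, where $y^*=\lceil rq/(b-r)\rceil\le y$. The core is fair, and removing it leaves a nonnegative multiple of $(1,1)$.

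*Proof of Lemma 2.2.* By symmetry, assume $q\ge0$. While $q\ge b-r$, split off $(b,r)$. This preserves $u$, so the remainder is fair by (9). Then split the remainder into pairs and its core. The core has $y^*\le r$, and hence size at most $2r+q\le r+b$. □

*Proof of Lemma 3.3.* The sector $\{0\}$ is trivial. Otherwise $m\ge1$, and by symmetry we may assume $q(z),q(z')\ge0$. Then $e=(e_x,e_y)=z'-z$ satisfies $u(e)\ge0$. If $q(e)\ge0$, then $e\in K$ by (9), and we add $e$ to $z_1$. So assume $q(e)<0$.

A *unit step* removes one red point or adds one blue point. By (9), it preserves the fairness of any vector with $q\ge1$. We write $e=e_0+e_1$, where $e_1$ is a sum of unit steps and $|e|=|e_0|+|e_1|$:

- If $e_y\ge0$, let $e_0=\max\{e_x,0\}\cdot(1,1)$.
- If $e_y<0$, let $e_0=-(x_0,y_0)$, where $y_0=-e_y$ and $x_0=\lceil by_0/r\rceil$. Here $u(e)\ge0$ implies $-e_x\ge x_0$.

Once $e_0$ has been applied, the sum of $q$ over all vectors is $q(z')+|e_1|$. Each unit step lowers this sum by one, so some vector has $q\ge1$ before each of the $|e_1|$ steps. These steps can be performed in one batch per vector.

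It remains to apply $e_0$ with total change at most $7|e_0|$. In the first case, add it to $z_1$. In the second case, $u(e_0)\ge0$, and we put
$$q_0=x_0-y_0=\lceil(b-r)y_0/r\rceil\ge1.$$
We have $q(z)=q(z')+|e_1|+q_0\ge q_0$. List the vectors with $q_i=q(z_i)>0$ first, and let $j$ be the least index with $q_1+\dots+q_j\ge q_0$. Move the cores of $z_1,\dots,z_{j-1}$ into $z_j$, and add $e_0$ to $z_j$. The new $j$-th vector has $q\ge0$ and $u\ge0$, so all vectors are fair.

The core of $z_i$ has size at most $2rq_i/(b-r)+3q_i$. Moreover, $\sum_{1\le i<j}q_i\le q_0-1<(b-r)y_0/r$. The moved cores thus have total size at most $2y_0+3q_0\le3|e_0|$, and the total change is at most $2\cdot3|e_0|+|e_0|=7|e_0|$. □

*Proof of Lemma 3.4.* Compute for every site $s$ a nearest other site $s^+$, in total time $O(m\log m)$ (Vaidya, 1989). Put $c(s)=|\zeta(s)|\,\mathrm{dist}(s,s^+)$.

For the analysis, group the sites by their nearest point of $A$. In each group, call a site closest to that point the leader. Every other site $s$ is within $2\,\mathrm{dist}(s,A)$ of its leader. There are at least $m-\kappa_0$ such sites, and their $c$-values sum to at most $2Q$. The $3t$ sites of least $c$-value therefore have total value at most $6tQ/(m-\kappa_0)$.

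Each component of the graph with edges $\{s,s^+\}$ has at most one cycle, so the graph can be 3-colored in linear time. Among the $3t$ cheapest sites, choose $t$ from one color class. Move the entire vector of each chosen site $s$ to $s^+$, which is not itself chosen. The result is a placement because $K$ is closed under addition. □

## C ANALYSIS OF THE STATIC ALGORITHM

### C.1 RUNNING TIME AND VALIDITY

**Lemma C.1.** *The table of a cell can be computed from those of its children in time $n^{O(\eta/\epsilon)}$.*

*Proof.* A profile consists of sixteen sketches, two short integers and a sector. By (2), there are $n^{O(\eta/\epsilon)}$ profiles.

All sketch atoms and cell centers lie in $\frac1{Nw}\mathbb Z^2$, and all masses are multiples of $1/(Nw^2)$. Each norm evaluated by the algorithm is therefore zero or at least $1/(N^2w^3)$. The other terms of (5) are zero or at least $\delta$. In the other direction, a budget is at most $(1+O(\delta))^{L+1}=O(1)$ times a sum of $O(4^L)$ terms, each of size $O(n2^L)$. So positive budgets lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$, and they take $O(\delta^{-1}\log n)$ values.

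Counts are at most $4^L$, so pruning leaves $O(\delta^{-1}\log n)$ counts for each profile and budget. Every table thus has size $n^{O(\eta/\epsilon)}$, and Step 2 examines $n^{O(\eta/\epsilon)}$ combinations.

Program (4) has eight integer variables, a linear objective and $O(1)$ linear constraints of $O(\log n)$ bits. Each norm is a transportation problem on $O(Nw)$ points, which we solve with distances overestimated by a factor of at most $1+\delta$. Both take $\mathrm{polylog}(n)$ time. □

There are at most $n(L+1)$ nonempty cells, and the empty cells of each level share one table up to translation. All tables are therefore computed in time $n^{1+O(\eta/\epsilon)}$.

**Lemma C.2.** *Every stored record is valid. Given the tables, the placement for a root record of count at most $k$ can be constructed in time $O(k\log^2n)$.*

*Proof.* We use induction on the level. At a leaf, put the target at $o_C$. Then (3) holds because the norm ignores atoms at $o_C$.

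*Candidates are valid.* Let $z'$ be a target of a candidate. Construct placements $\zeta_j$ for its remembered targets $z_j$, and put $\zeta=\sum_j\zeta_j$ and $z=\sum_jz_j$. By (1),
$$\|a_{C_j}-\zeta_j-\nu_j\|_{o_C}\le\lambda_j+\ell_C|\bar a_{C_j}-z_j-\bar\nu_j|\le\lambda_j+\ell_C\big(\delta|g_j|+|g_j-\bar\nu_j|\big).$$
Both $z$ and $z'$ lie in $Z_C(\pi)$, so they share a sector and $|z-z'|\le2\delta|g|$. Also $\sigma(z')\ge\theta=\sigma(z)$. Applying Lemma 3.3 to the sites of $\zeta$ gives a placement $\zeta'$ with total $z'$ and no new sites. All sites are within $\ell_C$ of $o_C$, so $\|\zeta-\zeta'\|_{o_C}\le14\delta\ell_C|g|$. Now (3) follows from (5) and the identity
$$a_C-\zeta'-\nu=\sum_j(a_{C_j}-\zeta_j-\nu_j)+\Big(\sum_j\nu_j-\nu\Big)+(\zeta-\zeta').$$

*Pruning preserves validity.* Let $\zeta$ realize a target $z$ of the candidate $(\pi,\lambda,\theta,\kappa)$, using $m\le\kappa$ sites. If $m\le\kappa'$, there is nothing to do. Otherwise
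$$t:=m-\kappa'\le\kappa-\kappa'\le\delta(\kappa'-\kappa_0)\le\delta(m-\kappa_0).$$
The candidate with the same $(\pi,\lambda)$ and count $\kappa_0$ has a target $z_0$, since its program (4) was feasible. Let $\zeta_0$ realize this target, and let $A$ be its set of sites. As $z\ne0$ and $z_0$ lies in the same sector, $A$ is nonempty.

The function $\mathrm{dist}(\cdot,A)$ is 1-Lipschitz, vanishes on $A$, and is at most $\ell_C$ at $o_C$. Integrating it against $\zeta-\zeta_0$ gives
$$\sum_s|\zeta(s)|\,\mathrm{dist}(s,A)\le\|\zeta-\zeta_0\|_{o_C}+\ell_C|z-z_0|\le2\lambda+2\delta\ell_C|g|\le3\lambda,$$
where the last step uses (5). By Lemma 3.4, we can remove $t$ sites at cost at most $18\delta\lambda$ without changing the total. This proves validity. The algorithm never needs to construct $\zeta_0$.

*Construction time.* We follow the above steps recursively, returning the empty placement at once when the target is zero. A record of count $\kappa'$ refers to child records whose counts sum to $\kappa\le(1+\delta)\kappa'$. On each level, the counts of the visited records therefore sum to at most $(1+\delta)^Lk=O(k)$. A call with a nonzero target has $\kappa'\ge1$ and takes time $O(\kappa'\log n)$ apart from recursion. The total is $O(k\log^2n)$. □

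### C.2 APPROXIMATION RATIO OF THEOREM 3.1

Fix an optimal solution, independently of $\xi$. By clamping coordinates, we may assume that its centers lie in $\{0,\dots,\Delta-1\}^2$. A *grid line* is a horizontal or vertical line at a half-integer coordinate.

Join each point to its center by a directed segment. If the segment meets the intersection of two grid lines, it is not axis-parallel. In that case, bend it slightly so that it avoids all such intersections and remains strictly monotone in both coordinates. We call the resulting paths *routes*, and choose the bends so that their total length is at most $(1+\epsilon)\mathrm{opt}$. A route crosses each grid line at most once, and its number of crossings is the $\ell_1$ distance between its endpoints. So there are at most $\sqrt2\,\mathrm{opt}$ crossings in total.

**Profiles of the Optimum.** For a cell $C$, let $\kappa_C^*$ be the number of optimal centers in $C$, and let $z_C^*\in K$ be the total vector they serve. For each side and each color, the exit points and the entry points of routes define two counting measures. We call these sixteen measures the *traces* of $C$, and denote their total mass by $m_C$. Let $\nu_C^*$ be the exits minus the entries. Crossings between siblings cancel, so
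$$\bar\nu_C^*=\bar a_C-z_C^*,\qquad \nu_C^*=\sum_j\nu_{C_j}^*. \tag{10}$$

Define $\pi_C=(\nu_C,g_C,S_C)$ as follows. To obtain $\nu_C$, replace each trace $\mu$ on a side $J$ by $\mathrm{tr}(\bar\mu)D$, where $D\in\mathcal D$ is closest to $\mu^J$. Let $g_C$ be the coordinatewise truncation of $\bar\nu_C^*$, and let $S_C$ be the sector of $z_C^*$. Then $z_C^*\in Z_C(\pi_C)$. Put
$$E_C=\ell_C\sum_{\text{traces }\mu}\bar\mu\,\big(\mathrm{err}(\mu^J)+2\delta\big).$$
Changing the shape of a trace costs $\ell_C\,\bar\mu\,\mathrm{err}(\mu^J)$. Truncation then removes mass at most $\delta\bar\mu$, located within distance $2\ell_C$ of any point of $C$. Hence, for every $o\in C$,
$$\|\nu_C-\nu_C^*\|_o\le E_C,\qquad|g_C|\le m_C,\qquad|g_C-\bar\nu_C|\le2\delta m_C,\qquad2\delta\ell_Cm_C\le E_C. \tag{11}$$

**Lemma C.3.** *For every shift $\xi$, Step 4 finds a record, and its budget satisfies*
$$\lambda\le(1+O(\epsilon))\Big(\mathrm{opt}+12\sum_CE_C\Big).$$

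*Proof.* We show inductively that the table of each cell $C$ has a record $(\pi_C,\lambda_C,\theta,\kappa)$ with $\theta\le\sigma(z_C^*)$ and $\kappa\le\kappa_C^*$, and we bound $\lambda_C$ along the way.

At a leaf, Step 1 creates such a record. A route meets the leaf in at most one subpath, and each end of this subpath is a boundary crossing or $o_C$. So $\|\nu_C^*\|_{o_C}$ is at most the length $\mathrm{len}(C)$ of the routes inside $C$. By (11),
$$\lambda_C\le(1+3\delta)(\mathrm{len}(C)+E_C).$$

At an internal cell, combine the children's records using the profile $\pi_C$. The vectors $z_{C_j}^*$ are feasible for (4), so the candidate has $\theta\le\sigma(z_C^*)$ and $\kappa\le\kappa_C^*$. Pruning retains a record with no larger threshold or count, and with $1+18\delta$ times the candidate's budget.

The point $o_C$ belongs to $C$ and to all four children. By (10) and (11), the three terms of (5) are at most $E_C+\sum_jE_{C_j}$, $3\sum_jE_{C_j}$ and $7E_C$, respectively. Therefore
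$$\lambda_C\le(1+3\delta)(1+18\delta)\Big(\sum_j\lambda_{C_j}+8E_C+4\sum_jE_{C_j}\Big).$$
No route crosses the boundary of the root, so its record has $\nu=0$, $g=0$ and count at most $k$. Unrolling the recurrence proves the lemma, since $\delta L=O(\epsilon)$. □

**Lemma C.4.** $\mathbb E\big[\sum_CE_C\big]=O(\epsilon)\,\mathrm{opt}$.

*Proof.* The root contributes zero. Fix a vertical grid line, a color and a crossing direction, and let $\mu$ be the counting measure of the corresponding crossings. Condition on the vertical coordinate of $\xi$. This fixes the dyadic subdivision of the part of the line inside the root.

For $0\le i\le L-1$, the line separates cells of side $2^i$ with probability exactly $2^{-i}$ over the horizontal coordinate of $\xi$. When it does, the restriction of $\mu$ to each dyadic interval $J$ of length $2^i$ is a trace of two such cells. The expected contribution of $\mu$ to $\sum_CE_C$ is thus
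$$\sum_{i=0}^{L-1}2^{-i}\cdot2\cdot2^i\sum_{|J|=2^i}\mu(J)\big(\mathrm{err}(\mu^J)+2\delta\big)\le\big(O(\epsilon)+4\delta L\big)\bar\mu=O(\epsilon)\,\bar\mu,$$
by Lemma 3.2 and (2). Horizontal lines are symmetric. Summed over all lines, colors and directions, $\bar\mu$ is at most $\sqrt2\,\mathrm{opt}$. □

**Putting Everything Together.** Lemmas C.1 and C.2 give the running time and a placement with at most $k$ sites, $\bar\zeta=\bar a$ and $\|a-\zeta\|\le\lambda$. Lemmas C.3 and C.4 give $\mathbb E[\lambda]\le(1+O(\epsilon))\mathrm{opt}$. This proves Theorem 3.1. □

## D HIGHER DIMENSIONS

We prove Theorem 1.4 by rounding a flow. The flow problem extends the one that Chierichetti et al. (2017) use for $r=1$.

**Flow Problem Construction.** Scale the least nonzero distance to one. For fixed $d$, a Euclidean 2-spanner with $O(n)$ edges can be built in time $O(n\log n)$ (Callahan & Kosaraju, 1993). Connect coincident points by paths of length zero, and round edge lengths up to integers. Graph distances then overestimate Euclidean distances by a factor of at most 4.

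In this graph, with uncapacitated edges, find a minimum-cost integral flow in which every red point $p$ has net outflow $f_p\in[r,b]$ and every blue point $p$ has net inflow $f_p\in[r,b]$. Minimum-cost flow on $m$ edges with polynomially bounded integer data takes deterministic time $m^{1+o(1)}$ (van den Brand et al., 2023).

The cost $\Phi$ of this flow is at most $4b\,\mathrm{opt}$. To see this, consider an optimal fairlet with $x$ red and $y$ blue points, say with $x\ge y$. Let each red point send $r$ units. Since $ry\le rx\le by$, the blue points can absorb between $r$ and $b$ units each. Every point is an endpoint of at most $b$ units, and the triangle inequality through the center of the fairlet gives the bound.

**A Fractional Placement.** Let $t_p=f_p/(r+b)$. Put $\zeta_0(p)=(1-t_p,\,t_p)$ for red $p$ and $\zeta_0(p)=(t_p,\,1-t_p)$ for blue $p$. This measure arises from $a$ by sending $1/(r+b)$ red mass along each unit of flow, and the same blue mass against it. Hence $\|a-\zeta_0\|\le2\Phi/(r+b)$, and every connected component of the support of the flow keeps its color totals. Since $r\le f_p\le b$, we can write
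$$\zeta_0(p)=\alpha_p(b,r)+\alpha_p'(r,b)\qquad\text{with }\alpha_p,\alpha_p'\ge0.$$

**Rounding.** List each component as $p_1,\dots,p_m$ in depth-first order of a spanning tree. Every support edge carries at least one unit of flow, so these paths have total length at most $2\Phi$. Let $A_i$ and $A_i'$ be the prefix sums of $\alpha$ and $\alpha'$ along the list, and define
$$Y_i=\lfloor A_i\rfloor(b,r)+\lfloor A_i'\rfloor(r,b)\quad(0\le i<m),\qquad Y_m=A_m(b,r)+A_m'(r,b).$$
The vector $Y_m$ is integral, since it is the color count of the component. So $\zeta(p_i)=Y_i-Y_{i-1}$ is an integral vector and a nonnegative combination of $(b,r)$ and $(r,b)$. It therefore lies in $K$.

Corresponding prefix sums of $\zeta_0$ and $\zeta$ differ by at most $2(r+b)$ in $\ell_1$ norm. Routing these differences along the paths gives $\|\zeta_0-\zeta\|\le4(r+b)\Phi$. Altogether,
$$\|a-\zeta\|\le(8+32b^2)\,\mathrm{opt}\le40b^2\,\mathrm{opt}.$$
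Applying Lemma 2.5 with $\epsilon=1$, and then Lemma 2.2, proves Theorem 1.4. □
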